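# Attack-Aware Control with Retransmitting Sensors: One Exponential per Jammed Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a defender (P1) who must steer a finite Markov decision process to a goal with probability one. She relies on Boolean sensors, and a perfectly informed attacker (P2) jams at most $k$ of them in each round. In the existing model, a jammed reading is lost. We ask what changes if the sensor stores it and sends it again. When every unjammed sensor sends its whole backlog, we give a synthesis algorithm and prove that the problem is $(k+1)$-EXPTIME-complete for every fixed $k$. Deciding whether some finite lifetime for stored readings suffices has the same complexity. For $k\ge1$, the least sufficient lifetime is $(k+1)$-fold exponential in the worst case. When a sensor sends only its $b\ge2$ oldest readings per round, the problem is undecidable for general attack sets, with no bound on $k$.

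## I. Introduction

Udupa et al. [1] synthesize control and sensing strategies that reach a goal with probability one while an attacker jams sensors. Their sensors make one attempt to report each reading. A usual response to a failed transmission is to try again, which turns a loss into a delay chosen by the attacker. We address the following question: if jammed sensors retransmit, can a provably correct strategy still be synthesized, and how long must the sensors keep their readings?

As a motivating example, consider a UAV that must choose between two landing sites. A ground sensor saw which site was clear, but its report was jammed. Later, a second sensor obtains equally useful information. An attacker with one jammer can suppress both reports if each is sent once. If the first sensor keeps trying, he cannot turn to the second without releasing the first. The defender must therefore reason about what she would learn from each backlog, in each order in which the attacker might release them.

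**Our Approach and Contributions.** We add a queue to each sensor in the model of [1]. Let $k$ be the largest number of sensors that can be jammed in one round.

1. If unjammed sensors empty their queues, almost-sure reachability is $(k+1)$-EXPTIME-complete for every fixed $k$. Hardness holds with $k+1$ sensors, all queried in every round, and an attacker free to jam any $k$ of them (Theorems 1 and 2).
2. Suppose in addition that readings expire after $L$ rounds. Whether some finite $L$ lets P1 win is also $(k+1)$-EXPTIME-complete. If one does, a $(k+1)$-fold exponential $L$ does, and for $k\ge1$ this height cannot be lowered (Theorems 1–3). Thus two sensors facing one jammer may need a doubly exponential lifetime.
3. If unjammed sensors send only their $b$ oldest readings, the problem is undecidable for every fixed $b\ge2$. Here the attack set is part of the input and $k$ is not fixed (Theorem 4).

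The algorithm uses beliefs nested to depth $k$. To treat all finite lifetimes at once, we replace expiry by an action with which P1 erases old readings herself.

**Related Work.** With lifetime zero, our game is that of [1], [2]. It is solved by the subset construction [4] and a fixed point for almost-sure winning [5], [6].

The closest work is that of Berwanger, Doyen and Soullard [3] on full-information protocols, where passive observers occasionally send their entire history to a player. They prove that sure winning with deterministic strategies, in games without probabilities, is $(n+1)$-EXPTIME-complete for $n$ observers. Our queues without expiry give an information structure of their kind. Our nested beliefs adapt their construction, and our lower bound, like theirs, simulates machines that use a tower of space. We go beyond [3] in treating stochastic dynamics and randomized almost-sure winning, and in tying the height of the tower to the number of simultaneous attacks, whatever the number of sensors. Expiry and bounded bandwidth lie outside their model, in which observers neither forget nor send part of what they know.

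Games with a given delay are studied in [10], and the existence of a sufficient lookahead in [9]. Unbounded delay makes decentralized control undecidable [11], whereas Theorem 4 concerns a single controller. We also borrow the alternating-color idea of [7] and the nested counters of [8].

## II. Preliminaries and Problem Formulation

Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $j$-EXPTIME consists of the problems solvable in time $\exp_j(\mathrm{poly}(n))$.

**Definition 1 (Reachability Game with Jammed Sensors).** A game is a tuple $G=\langle S,A,P,s_0,\Gamma,\Sigma,\mathcal B,F\rangle$, where:

- $\langle S,A,P,s_0\rangle$ is a finite Markov decision process, and $\mathsf{Post}(s,a)$ denotes the support of $P(s,a,\cdot)$;
- $\Gamma$ is a finite set of sensors, and sensor $i$ has a Boolean reading $v_i(s)$ in state $s$;
- $\Sigma,\mathcal B\subseteq2^\Gamma$ are nonempty, explicitly listed sets of queries and attacks;
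- $F\subseteq S$ is the goal, which we may assume to be absorbing.

The *width* of $G$ is $k=\max_{\beta\in\mathcal B}|\beta|$.

**Game Play.** Each sensor has a queue, initially empty. Round $t\ge1$ has four steps.

1. P1 chooses $(a_t,\sigma_t)\in A\times\Sigma$.
2. Nature draws $s_t$ from $P(s_{t-1},a_t,\cdot)$. Each $i\in\sigma_t$ appends the reading $(t,v_i(s_t))$ to its queue.
3. P2 chooses $\beta_t\in\mathcal B$.
4. Each sensor outside $\beta_t$, queried or not, delivers readings from its queue to P1. Delivered readings leave the queue.

**Definition 2 (Retransmission Protocols).**

- In $G_\infty$, an unjammed sensor delivers its whole queue.
- In $G_L$, it does the same, but a reading taken in round $t$ is discarded if it is still queued after round $t+L$.
- In $G^b$, it delivers its $b$ oldest readings, or all of them if it has fewer. Nothing is discarded.

The game of [1], with a known initial state, is $G_0$.

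**Information structure.** P2 sees everything that has happened, including P1's current action and the new state. P1 knows $s_0$, her own actions, the attacks, and the delivered readings.

**Observation Equivalent Histories.** A *history* $h$ is a finite sequence of rounds that respects $\mathsf{Post}$. Its *public part* is the sequence of P1's actions and P2's attacks. The public part determines which readings were taken and when each was delivered or discarded. We write $h\sim h'$ if the public parts agree and the delivered readings have the same values. Equal-length prefixes of equivalent histories are equivalent.

**P1's Objective and Strategy.** A strategy $\pi$ of P1 maps histories to distributions over her actions and is constant on $\sim$-classes. It is *almost-sure winning* (ASW) if $F$ is reached with probability one against every strategy of P2. We then say that P1 *wins*. Since she can ignore readings, winning $G_L$ implies winning $G_{L+1}$ and $G_\infty$.

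**Problem 1.** Given $G$, decide (a) whether P1 wins $G_\infty$; (b) whether she wins $G_L$ for some finite $L$; (c) whether she wins $G^b$, for a fixed $b$.

## III. Synthesizing Attack-Aware Strategies with Retransmission

We solve Problems 1(a) and 1(b) with one auxiliary game.

**Definition 3 (Purge Game).** In the game $\widehat G$, an action of P1 is $\alpha=(a,\sigma,\varphi)$ with $\varphi\in\{0,1\}$. Queued readings are *young* or *old*, and new readings are young. If $\varphi=1$, the round starts with a *purge*, which discards all old readings and then makes all young readings old. In other respects $\widehat G$ is played as $G_\infty$.

A history is *consistent* with $\pi$ if each of P1's actions in it had positive probability under $\pi$. A strategy is *$g$-frequent* if, in every consistent history, any $g$ consecutive rounds include a purge.

**Lemma 1.** *If P1 wins $G_L$, she has an $(L+1)$-frequent ASW strategy in $\widehat G$. If she has a $g$-frequent ASW strategy in $\widehat G$, she wins $G_{2g}$.*

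*Proof.* A reading that stays queued in $\widehat G$ is discarded at the second purge after it is taken. If P1 purges exactly every $L+1$ rounds, every reading delivered in $G_L$ is delivered at the same time in $\widehat G$. She can therefore follow her strategy for $G_L$.

Under a $g$-frequent strategy, a reading taken in round $t$ is gone by round $t+2g$. So $G_{2g}$ delivers every reading that $\widehat G$ would, at the same time. P1 simulates her strategy and draws the purge bits privately. Hiding these bits can only weaken P2, and by Kuhn's theorem the result is equivalent to a strategy in the sense of Section II. ∎

Next, we construct a finite summary of the histories of $\widehat G$. Write a round as $e=(\alpha,s,\beta)$. Let $s(h)$ and $\beta(h)$ be the last state and last attack of $h$, with $\beta(h)=\emptyset$ for the empty history. Only sensors in $\beta(h)$ can have nonempty queues.

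A *view* at $h$ is a map $\omega:\beta(h)\to\{0,1,2\}$. It *shows* all delivered readings. From the queue of sensor $i$, it also shows nothing if $\omega(i)=0$, the young readings if $\omega(i)=1$, and all readings if $\omega(i)=2$. Write $h\sim_\omega h'$ if the public parts agree and the readings shown by $\omega$ have the same values. For the zero view, $\sim_0$ is $\sim$.

Write $\omega'\succ\omega$ if $\omega'\ne\omega$ and $\omega'$ agrees with $\omega$ wherever $\omega$ is nonzero. The *depth* of a view is its number of zeros. It is at most $k$, and $\omega'\succ\omega$ implies that $\omega'$ has smaller depth.

**Definition 4 (Types and Beliefs).** By induction on depth, let
$$T_\omega(h)=\big(s(h),\,(K_{\omega'}(h))_{\omega'\succ\omega}\big),\qquad K_\omega(h)=\{T_\omega(h') : h'\sim_\omega h\}.$$
The *belief* of $h$ is $\kappa(h)=(\beta(h),K_0(h))$. Its *type* is $\theta(h)=(T_0(h),\kappa(h))$.

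At depth zero, $K_\omega(h)$ is an ordinary set of possible states. At larger depth, it also records what P1 might know after each further release. A type contains $s(h)$, $\beta(h)$ and $K_\omega(h)$ for every view $\omega$. Equivalent histories have the same belief.

**Lemma 2.**

1. *If a type $q$ has belief $\kappa(h)$, then $q=\theta(h')$ for some $h'\sim h$.*
2. *There is a computable function $\Delta$ such that $\theta(he)=\Delta(\theta(h),e)$ for every history $he$.*

*Proof.* 1) The first component of any type belongs to the set $K_0$ in its belief. So $q=(T,\kappa(h))$ with $T\in K_0(h)$. Hence $T=T_0(h')$ for some $h'\sim h$, and $\kappa(h')=\kappa(h)$.

2) Let $\beta=\beta(h)$ and $e=((a,\sigma,\varphi),s,\beta')$, and let $\omega$ be a view at $he$. Extend $\omega$ by the value $2$ outside $\beta'$. Define a view $\omega^-$ at $h$ by
$$\omega^-(i)=\max(\omega(i)-\varphi,\,0),\qquad i\in\beta .$$
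Among the readings taken during $h$, the view $\omega$ shows exactly those that $\omega^-$ shows. Indeed, an unjammed sensor delivers all that it still holds. Moreover, after a purge, the old readings are the formerly young ones, and the only young readings are the new ones. The new reading of $i\in\sigma$ is shown exactly when $\omega(i)\ne0$.

The $\sim_\omega$-class of $he$ therefore consists of the histories $h'e'$, with $e'=((a,\sigma,\varphi),s',\beta')$, such that
$$h'\sim_{\omega^-}h,\qquad s'\in\mathsf{Post}(s(h'),a),\qquad v_i(s')=v_i(s)\ \text{ for all } i\in\sigma \text{ with } \omega(i)\ne0. \tag{1}$$

If $\omega'\succ\omega$, then $\omega'^-\succ\omega^-$ or $\omega'^-=\omega^-$. This is because $\omega^-(i)\neq0$ implies $\omega(i)\ne0$, and hence $\omega'(i)=\omega(i)$.

We claim that $K_\omega(he)$ can be computed from $\beta$, $e$ and $K_{\omega^-}(h)$, and we use induction on the depth of $\omega$. Take $h'e'$ satisfying (1). By the induction hypothesis, $T_\omega(h'e')$ can be computed from $\beta$, $e'$ and the sets $K_{\omega'^-}(h')$ for $\omega'\succ\omega$. There are two cases for each such set.

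- If $\omega'^-\succ\omega^-$, it is a component of $T_{\omega^-}(h')$.
- If $\omega'^-=\omega^-$, it equals $K_{\omega^-}(h)$, since $h'\sim_{\omega^-}h$.

The state $s(h')$ is also a component of $T_{\omega^-}(h')$. We thus obtain $K_\omega(he)$ by ranging over the elements of $K_{\omega^-}(h)$ and the states $s'$ permitted by (1). This proves the claim, and applying it to all views gives $\Delta$. ∎

We now introduce the algorithm. Let $\mathcal A=A\times\Sigma\times\{0\}$ for Problem 1(a), so that $\widehat G$ is $G_\infty$. Let $\mathcal A=A\times\Sigma\times\{0,1\}$ for Problem 1(b). Let $Q$ be the set of types of histories with actions in $\mathcal A$, computed by forward search with $\Delta$, and let $N=|Q|$. Write $s(q)$ and $\kappa(q)$ for the state and belief of $q\in Q$.

For a set $W$ of beliefs, we define three sets, each monotone in $W$.

- $\mathsf{Allow}(\kappa,W)$ consists of the actions $\alpha=(a,\sigma,\varphi)\in\mathcal A$ such that $\Delta(q,(\alpha,s,\beta))$ has its belief in $W$ for all $q\in Q$ with belief $\kappa$, all $s\in\mathsf{Post}(s(q),a)$ and all $\beta\in\mathcal B$.
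- $\mathsf{Reach}(W)$ is the least set $R$ that contains each $q$ with $\kappa(q)\in W$ for which either $s(q)\in F$, or some $\alpha=(a,\sigma,\varphi)\in\mathsf{Allow}(\kappa(q),W)$ and $s\in\mathsf{Post}(s(q),a)$ satisfy $\Delta(q,(\alpha,s,\beta))\in R$ for all $\beta\in\mathcal B$.
- $\mathsf{Purge}(W)$ is the least set $X\subseteq W$ that contains each $\kappa\in W$ for which either $\mathsf{Allow}(\kappa,W)$ has a purging action, or $\mathsf{Allow}(\kappa,X)\ne\emptyset$.

> **Algorithm 1: Almost-sure winning beliefs**
>
> 1. Set $W\leftarrow\{\kappa(q):q\in Q\}$.
> 2. Remove from $W$ the belief of every type outside $\mathsf{Reach}(W)$.
> 3. For Problem 1(b) only, set $W\leftarrow\mathsf{Purge}(W)$.
> 4. If $W$ changed in step 2 or 3, return to step 2. Otherwise output $W^*=W$.

**Theorem 1.** *In each of Problems 1(a) and 1(b), the answer is yes if and only if the initial belief lies in $W^*$. In case (b), a positive answer implies that P1 wins $G_{4N}$.*

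*Proof.* Suppose that the initial belief lies in $W^*$. Let P1 choose uniformly from $\mathsf{Allow}(\kappa(h),W^*)$. As long as $F$ has not been reached, this set is nonempty and the belief stays in $W^*$.

The current type lies in $\mathsf{Reach}(W^*)$. Its rank in that least fixed point decreases in one round with probability at least $p_{\min}/|\mathcal A|$, whatever P2 does. Here $p_{\min}$ is the least positive transition probability. So any $N$ consecutive rounds of this play reach $F$ with probability at least $(p_{\min}/|\mathcal A|)^N$. This settles (a).

For (b), P1 repeats the following cycle. She plays as above for $N$ rounds. She then descends the ranks of $\mathsf{Purge}(W^*)=W^*$ and purges, which takes at most $N$ more rounds. All these actions are allowed. The strategy is ASW and $2N$-frequent, so she wins $G_{4N}$ by Lemma 1.

Conversely, let $\pi$ be ASW in $\widehat G$. In case (b), Lemma 1 lets us take $\pi$ to be $g$-frequent for some $g$. Let $H$ be the set of histories consistent with $\pi$, and let $W=\{\kappa(h):h\in H\}$. The set $H$ is closed under $\sim$. Lemma 2 then has two consequences:

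- every type with belief in $W$ is the type of a history in $H$;
- for $h\in H$, the support of $\pi(h)$ is contained in $\mathsf{Allow}(\kappa(h),W)$.

Suppose that $\theta(h)\notin\mathsf{Reach}(W)$ for some $h\in H$. P2 plays the attacks listed in $h$, so that $h$ occurs with positive probability. From then on, for every allowed action and every next state, some attack keeps the type outside $\mathsf{Reach}(W)$. He plays that attack, and $F$ is never reached. This is a contradiction.

In case (b), suppose that $\kappa(h)\notin X=\mathsf{Purge}(W)$ for some $h\in H$. Take $\alpha$ in the support of $\pi(h)$. It does not purge, and it is not in $\mathsf{Allow}(\kappa(h),X)$. By Lemma 2, there are $h'\sim h$ and a round $e$ with action $\alpha$ such that $h'e\in H$ and $\kappa(h'e)\notin X$. Repeating this step gives a consistent history with $g$ consecutive rounds and no purge among them, again a contradiction.

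By monotonicity, Algorithm 1 never removes a member of $W$. So $W^*$ contains the initial belief. ∎

**Complexity analysis.** There are at most $3^k$ views at a history. At depth at most $d$, a set $K_\omega$ therefore takes at most $\nu_d$ values, where
$$\nu_{-1}=1,\qquad \nu_d=2^{|S|\,\nu_{d-1}^{3^k}}.$$
Put $c=3^k|S|$ and $x_d=2c\,\nu_d^{3^k}$. Then $x_{-1}=2c$ and $x_d=2c\,2^{x_{d-1}/2}\le2^{x_{d-1}}$. For each last attack there are at most $\nu_k\log_2\nu_k\le x_k$ types. Hence
$$N\le(|\mathcal B|+1)\,\exp_{k+1}\!\big(2\cdot3^k|S|\big). \tag{2}$$
For fixed $k$, computing $Q$ and running Algorithm 1 take $(k+1)$-fold exponential time. The number of sensors does not affect the height of the tower.

## IV. Lower Bounds on Complexity and Lifetime

We show that neither the running time nor the lifetime $4N$ can be lowered by an exponential. Throughout this section,
$$\Gamma=\{0,\dots,k\},\qquad\Sigma=\{\Gamma\},\qquad\mathcal B=\{\beta\subseteq\Gamma:|\beta|\le k\}. \tag{3}$$

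Let $\ell_j=\exp_j(n)$, with $n\ge2$. By [12], $(k+1)$-EXPTIME equals alternating space $\exp_k(\mathrm{poly})$. We therefore simulate an alternating machine $M$ on $\ell_k$ cells, where $n$ is polynomial in the input length and at least that length.

We use a standard normal form. Configurations are words over an alphabet $C$, with the control state written on the scanned cell. Each step uses a choice bit $d$, and the choices are alternately existential and universal. The new content of a cell is a function $f_d$ of that cell and its neighbors, with end markers at the borders. Every computation halts, and halting configurations are fixed by $f_0$ and $f_1$.

In the game, P1 writes down a computation while nature secretly marks possible errors. The sensors reveal the marks one level at a time, and P1 must answer each revelation.

**Numerals.** A *level-$0$ word* is a letter from $\{0,\dots,n-1\}$. For $j\ge1$, a *level-$j$ word* has the form
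$$[_j\ z_0x_0\ z_1x_1\cdots z_mx_m\ ]_j .$$
Each *entry* $z_ix_i$ has a level-$(j-1)$ word $z_i$ as its *key* and a bit $x_i$ as its *value*. Bits are distinct from level-$0$ letters. We impose two syntactic rules.

- For $j=1$, the keys are $0,\dots,n-1$ in order.
- For $j\ge2$, the first key has all values $0$. The last key, and no other, has all values $1$.

A *table* is a level-$(k+1)$ word whose own values are taken from $C$ instead of being bits.

A level-$0$ word is *proper* and denotes itself. A level-$j$ word is *proper* if its keys are proper and denote $0,\dots,\ell_{j-1}-1$ in order. If its values are bits, it then denotes $\sum_i x_i2^i$. Proper words other than tables are called *numerals*. A proper table represents a configuration.

A *pair* consists of two occurrences of words of the same level, in their order of appearance. It is *good* if they are numerals of different numbers, and *bad* if they are numerals of the same number.

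Let $z,z'$ be consecutive keys of a word of level at least $2$. Let $yx$ be an entry of $z$ and $y'x'$ an entry of $z'$. Let $\gamma=1$ if all entries of $z$ before $yx$ have value $1$, and let $\gamma=0$ otherwise. If $x'\ne x\oplus\gamma$, we call $(y,y')$ an *inner pair* of that word and of every word containing it.

**Lemma 3.** *All inner pairs of a proper word are good. An improper word has a bad inner pair.*

*Proof.* If $z$ is a numeral, then $x\oplus\gamma$ is the digit of $z+1$ at position $y$. In a proper word $z'$ denotes $z+1$, so $x'\ne x\oplus\gamma$ forces $y'\ne y$.

In an improper word, take an improper subword of least level. This level is at least $2$, and the keys of the subword are numerals. By the syntactic rules, some consecutive keys satisfy $z'\ne z+1$, where $z$ is not the largest numeral. The two entries at a position where $z'$ and $z+1$ differ give a bad inner pair. ∎

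**Transcripts.** A *transcript* is a sequence $c_0d_0c_1d_1\cdots c_m$ of tables and choice bits. The values of $c_0$ must spell the initial configuration, with any number of trailing blanks, and $c_m$ must contain the accepting state. The transcript is *correct* if its tables are proper and each follows from its predecessor under the given choice.

A *step pair* consists of the key of an entry of $c_t$ and the key of an entry of $c_{t+1}$, where the value of the second entry differs from $f_{d_t}$ applied at the first. The *main pairs* are the step pairs and the inner pairs of the tables.

By Lemma 3 and the definition of step pairs, all main pairs of a correct transcript are good, and an incorrect transcript has a bad main pair.

**Replies.** For $1\le j\le k$, a *level-$j$ reply* is a level-$(j-1)$ word $z$ followed by a bit $x$. It is *valid* for a pair $(w,w')$ of level-$j$ numerals if $z$ is a numeral, $w$ has digit $x$ at position $z$, and $w'$ has digit $1-x$ there. A good pair has a valid reply and a bad pair has none.

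Given a reply, the *children* of any level-$j$ pair $(w,w')$ are:

- the inner pairs of $z$;
- the pairs $(y,z)$, where $y$ is the key of an entry of $w$ with value $1-x$, or of an entry of $w'$ with value $x$.

All children have level less than $j$.

**Lemma 4.** *Let $w,w'$ be numerals. If the reply is valid for $(w,w')$, all children are good. Otherwise some child is bad.*

*Proof.* If $z$ is improper, Lemma 3 gives a bad child. If $z$ is a numeral, its inner pairs are good, and every child $(y,z)$ is good or bad. Such a child is bad exactly when $w$ has digit $1-x$ at position $z$, or $w'$ has digit $x$ there. ∎

**The game $G(M)$.** The state runs finite automata on the text produced so far. There are two absorbing states, the goal and a losing state $\bot$. A syntax error leads to $\bot$. Readings not specified below are false.

1. P1 writes a transcript, one letter per round. The universal choice bits are instead drawn by nature, in separate rounds, and shown on all sensors. P1 thus learns them at once.
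2. *Stages* $j=k,k-1,\dots,1$ follow. Stage $j$ opens with a *release round*, in which a fresh fair bit $\xi$ is shown on every sensor except $j$. In the next round P1 may announce $\xi$, which leads to the goal if she is right and to $\bot$ otherwise. If she does not announce it, she writes a level-$j$ reply.
3. A final round gives the *verdict*.

With every letter that P1 writes, nature draws fresh fair bits $\mu_0,\dots,\mu_k$. For $j\ge1$, sensor $j$ shows $\mu_j$. No sensor shows $\mu_0$.

A level-$j$ pair is *marked* if the first letters of its two words are exactly the letters with $\mu_j=1$. For $j\ge1$, only letters written before stage $j$ are counted here. A *chain* is a sequence of pairs that starts with a main pair, in which each pair of level $j$ other than the last is followed by one of its children under the reply of stage $j$.

The verdict is $\bot$ if some chain of marked pairs ends in a bad pair of level $0$. Otherwise the verdict is the goal.

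This game has size $\mathrm{poly}(n)\,2^{\mathrm{poly}(k)}$. The syntax check needs counters up to $n$ and a constant number of flags per level. For each level, a deterministic automaton of size independent of $n$ checks whether the marks give a main pair. For each two levels, another such automaton checks the child relation. These checks use only brackets, marks, neighboring values and carries. Finally, the state stores the two marked level-$0$ letters. Level-$0$ pairs are the only ones that the verdict compares directly.

The *standard attacker* jams $\Gamma\setminus\{j\}$ in the release round of stage $j$, and $\Gamma\setminus\{0\}$ in all other rounds. Given $\pi$, call a history *possible* if it has positive probability under $\pi$ against this attacker.

**Lemma 5.** *Let $\pi$ be ASW in $G(M)_\infty$.*

1. *Every possible history that ends before the verdict has a possible extension to the verdict.*
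2. *Consider a possible history that ends before stage $j$, or before the verdict if $j=0$. It contains no chain whose last pair is bad and of level $j$ and whose other pairs are marked.*

*Proof.* 1) When P1 may announce $\xi$, it has not been delivered. Flipping it gives an equivalent possible history, and any announcement is wrong on one of the two. So $\pi$ never announces $\xi$ after a possible history. The goal can then be reached only at the verdict.

2) We use induction on $j$. Suppose that such a chain exists. Extend the history to just before stage $j$, or just before the verdict if $j=0$. No bit $\mu_j$ has been delivered so far. Change these bits so that the last pair is marked. This changes neither the text nor P1's observations, so the new history is possible.

If $j=0$, the verdict is $\bot$, a contradiction. Otherwise, extend the history through the reply of stage $j$. By Lemma 4, the last pair has a bad child. That child has a lower level, which contradicts the induction hypothesis. ∎

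**Theorem 2.** *For every fixed $k\ge0$, Problems 1(a) and 1(b) are $(k+1)$-EXPTIME-complete for games of width at most $k$. Hardness holds under (3).*

*Proof.* Membership follows from Theorem 1 and (2).

Suppose that $M$ accepts. P1 writes a correct transcript, following an accepting strategy. In the release round of stage $j$, P2 must jam exactly $\Gamma\setminus\{j\}$, or else P1 sees $\xi$ and wins. So sensor $j$ delivers its queue, and P1 learns the marks of level $j$. If they designate a good level-$j$ pair, she gives a valid reply. Otherwise she gives any fixed reply.

By Lemma 4, every pair in a chain of marked pairs is then good, so the verdict is the goal. The play has bounded length. Hence P1 wins $G(M)_L$ for large $L$, and also $G(M)_\infty$.

Suppose that $M$ rejects and that $\pi$ is ASW in $G(M)_\infty$. Using Lemma 5(1), build a possible history table by table. Choose the universal bits by a strategy that forces rejection, until the text contains an error or a rejecting configuration. This takes finitely many tables. Then complete the transcript in any possible way.

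The transcript ends in an accepting table, so it is incorrect and has a bad main pair. This contradicts Lemma 5(2). Thus P1 wins neither $G(M)_\infty$ nor any $G(M)_L$. ∎

**Remark 1.** Both the algorithm and the reduction are uniform in $k$, and the reduction is elementary. With no bound on the width, Problems 1(a) and 1(b) are therefore complete for the class TOWER of [13].

**Theorem 3.** *Fix $k\ge1$. For each $n\ge2$, there is a game of size polynomial in $n$ that satisfies (3), such that P1 wins $G_L$ for some $L$ but for no $L<\exp_{k+1}(n)$.*

*Proof.* Let $M$ be a deterministic machine that counts in binary on its $\ell_k$ cells and accepts after more than $2^{\ell_k}=\ell_{k+1}$ steps. By the proof of Theorem 2, P1 wins $G(M)_L$ for some $L$.

Suppose that $\pi$ is ASW for some $L<\ell_{k+1}$. Then $\pi$ is also ASW in $G(M)_\infty$. Take a possible history ending just before stage $k$. Its transcript is correct by Lemma 5(2).

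Choose cells $i,i'$ with different contents in $c_1$, such as the scanned cell and another one. There are two step pairs
$$p=(\text{key } i\text{ of }c_0,\ \text{key } i'\text{ of }c_1),\qquad p'=(\text{key } i'\text{ of }c_0,\ \text{key } i\text{ of }c_1).$$
Change the undelivered bits $\mu_k$ to mark $p$, and extend the history through the reply of stage $k$.

Sensor $k$ is jammed until stage $k$, and at least $\ell_{k+1}$ tables follow $c_1$. So its readings from $c_0$ and $c_1$ expire undelivered. The history with $p'$ marked instead of $p$, and with the same reply, is therefore also possible.

No reply is valid for both $p$ and $p'$, since they list the same two numbers in opposite orders. By Lemma 4, the marked pair has a bad child in one of the two histories. This contradicts Lemma 5(2). ∎

## V. Retransmission with Bounded Bandwidth

In Section III, a release empties a queue. Under bounded bandwidth it may only shorten the queue, and queue lengths then behave as counters.

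A *counter automaton* has finitely many locations, some of them accepting, and counters that start at zero. Each transition increments a counter, decrements it, or requires it to be zero. Demri and Lazić [14, Theorem 2.9(b)] prove the following. If counters may also increase spontaneously at any time, it is undecidable whether some infinite run visits accepting locations infinitely often.

We use an equivalent semantics, with no spontaneous increases but in which decrementing zero leaves zero. A run in this semantics is a run in theirs. Conversely, the transitions of any run in theirs form a run in ours, with pointwise smaller or equal counter values.

**Theorem 4.** *For every fixed $b\ge2$, it is undecidable whether P1 wins a given game $G^b$. This holds even when $\Sigma=\{\Gamma\}$, with $\mathcal B$ part of the input and no bound on the width.*

*Proof.* Take a counter automaton with counter set $D$. Each $i\in D$ is a sensor. Let $\mathcal J$ consist of $\emptyset$, $D$, and the sets $\{i\}$ and $D\setminus\{i\}$ for $i\in D$. Add *guard* sensors $g_{J,r}$ for $J\in\mathcal J$ and $r\in\{0,1\}$, and let
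$$\mathcal B=\big\{J\cup\{g_{J,r}\}:J\in\mathcal J,\ r\in\{0,1\}\big\}.$$
All sensors are always queried, and unspecified readings are false. In one round, a queue of length $y$ becomes $y+1$ if the sensor is jammed, and $\max(y+1-b,0)$ otherwise. The newest reading is delivered exactly when the sensor is unjammed and $y<b$.

*Prescribing the attack.* In each round $t$, the state prescribes a set $J\in\mathcal J$. A fresh fair bit is shown on the guard $g_{J,\,t\bmod2}$. In the next round, P1 may announce this bit in place of her ordinary action. A right announcement leads to the goal, and a wrong one to an absorbing losing state $\bot$.

Say that P2 *complies* if he plays the unique attack containing that guard. While he complies, no guard is jammed twice in a row. As $b\ge2$, each guard's queue is then empty after every round in which it is not jammed. So at his first deviation, P1 receives the bit and wins.

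*Simulating a transition.* The state stores a location, and P1 chooses an outgoing transition. The transition is executed by the following prescriptions, where exponents denote repetition.

| Instruction on $i$ | Prescriptions | Queue length of $i$ | Other queues in $D$ |
|---|---|---|---|
| increment | $D^{b-1},\ \{i\}$ | $y\mapsto y+b$ | unchanged |
| decrement | $D^{b-2},\ D\setminus\{i\},\ \emptyset$ | $y\mapsto\max(y-b,0)$ | unchanged |
| zero test | $D^{b-1},\ \emptyset$ | $y\mapsto y$ | unchanged |

Under compliance, the queue length of $i$ between transitions is thus $b$ times the value of counter $i$.

In the last round of a zero test, another fresh fair bit is shown on sensor $i$. It is delivered in that round exactly when $y+b-1<b$, that is, when the counter is zero. P1 must name this bit as part of her next ordinary action. A wrong answer, or the choice of an unavailable transition, leads to $\bot$. Otherwise, whenever she chooses a transition into an accepting location, the game moves to the goal with probability $1/2$ and continues with probability $1/2$.

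*Correctness.* Suppose that some run visits accepting locations infinitely often. P1 follows it, answers every zero test, and announces the guard bit if P2 deviates. She reaches the goal with probability one.

Conversely, let $\pi$ be ASW and let P2 comply. Flipping an undelivered bit gives an equivalent history with the same probability. So, on histories of positive probability, $\pi$ never announces a guard bit and never completes a zero test on a nonzero counter.

Every such history outside the goal must therefore extend, with positive probability, to a choice of another accepting transition. With probability $1/2$, the game then continues. Iterating this extension yields an infinite run that visits accepting locations infinitely often. ∎

## VI. An Illustrative Example

We return to the UAV of Section I. There are two sensors, $0$ and $1$, and P2 may jam at most one per round. P1 may query $\{0\}$ or $\{0,1\}$.

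In round $1$, nature draws a fair bit $x$. The state retains it, but it appears only on sensor $1$ and only in that round. Then come $w\ge1$ waiting rounds. In the last of these both sensors read true, which tells P1 that the wait is over. In round $w+2$, a fresh fair bit $\xi$ appears on sensor $0$. All other readings are false. P1 must then name either $x$ or $\xi$, and she reaches the goal exactly when she is right.

To hide $x$, P2 must jam sensor $1$ for as long as it holds that reading. To hide $\xi$, he must jam sensor $0$ in round $w+2$. He can do both exactly when $x$ has expired by then. Table I gives the outcomes.

**Table I. Does P1 win almost surely?**

| Waiting time | $G_0$ | $G_L$ | $G_\infty$ |
|---|---|---|---|
| fixed $w$ | no | if and only if $L\ge w+1$ | yes |
| geometrically distributed | no | for no $L$ | yes |

The second row shows that Problems 1(a) and 1(b) can have different answers.

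The example also shows why a set of possible states is no longer a sufficient belief. Consider $G_\infty$, with P2 jamming sensor $1$ from the start. Whether or not P1 queried that sensor in round $1$, both values of $x$ remain possible, so her set of possible states is the same. Yet she wins only if she queried it. The belief of Definition 4 separates the two cases. In the first, it records that a release will leave exactly one value of $x$ possible. In the second, it records that a release will leave both.

## VII. Conclusion and Future Work

We studied almost-sure reachability when jammed sensors retransmit. If sensors deliver their whole backlog, each sensor that can be jammed at the same time adds one exponential to the complexity of synthesis. For $k\ge1$, the worst-case lifetime needed for stored readings is a tower of the same height. With bounded bandwidth $b\ge2$ and general attack sets, synthesis is undecidable.

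Three questions remain open. 1) Theorem 4 uses a specially structured attack set, and it does not settle the case $b=1$ or that of an attacker free to jam any $k$ sensors. 2) We do not know whether the existence of some sufficient bandwidth is decidable. 3) Our attacker sees the state, and a partially informed attacker may change the bounds.
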